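\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ad}{\nabla^{\dagger}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}

\title{Stability and collapse of the Maxwellian in the score-based particle method for the Landau equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the score-based particle method of Huang and Wang for the Landau equation, a network is trained on the same particles that it moves. We ask whether this feedback keeps a sample of the Maxwellian at equilibrium. For the Coulomb kernel on $\R^3$, without cutoff, the answer depends on the architecture. If the network is a gradient field and is trained fast enough, each of the $N$ particles moves by only $\mathcal O(N^{-1/2})$ over all time. This rests on the linearized monotonicity of the Fisher information. For vector-valued networks, one additional neuron in the last hidden layer can make the Maxwellian exponentially unstable, at an arbitrarily large rate. The failure can be macroscopic. We exhibit five-parameter models that contain the exact score and for which, with the loss minimized exactly at every instant, an equilibrium sample collapses toward a straight line in a time that tends to zero as $N\to\infty$. Mass, momentum and energy are conserved throughout.
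\end{abstract}

\section{Introduction}
Coulomb collisions drive a plasma toward thermal equilibrium, and the Landau equation is the standard model of this process. Particle methods are a natural way to solve it, and recent ones let a neural network extract the required information about the density from the particles. These methods conserve mass, momentum and energy whatever the network does. In this paper we determine whether they also preserve the stability of the equilibrium.

In the spatially homogeneous case the equation reads
\begin{equation}\label{landau}
\partial_t f=\nabla\cdot\Big[f\int_{\R^3}A(v-v_*)\big(\nabla\log f(v)-\nabla\log f(v_*)\big)f(v_*)\,\rd v_*\Big],
\qquad A(z)=\frac{\Pi(z)}{|z|},
\end{equation}
where $\Pi(z)$ is the orthogonal projection onto $z^\perp$. After normalizing the conserved quantities, the equilibrium is
\[
M(v)=(2\pi)^{-3/2}e^{-|v|^2/2},\qquad \nabla\log M(v)=-v .
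\]
The entropy decreases along \eqref{landau}. Guillen and Silvestre \cite{GS} proved that the Fisher information does too, and the linearized form of their theorem is treated by Villani \cite[Section 14]{Villani}.

Carrillo, Hu, Wang and Wu \cite{CHWW} turned \eqref{landau} into a deterministic particle method by mollifying the score $\nabla\log f$; see \cite{CDW} for its analysis. Huang and Wang \cite{HW}, and independently Ilin, Hu and Wang \cite{IHW}, replaced the mollification by score matching \cite{Hyv}, following work on Fokker--Planck equations \cite{MRO,BV}. Their scheme is
\begin{equation}\label{method}
\begin{cases}
\displaystyle s\ \text{ is trained to minimize }\ \ell=\frac1N\sum_{i=1}^N\Big(|s(v_i)|^2+2\nabla\cdot s(v_i)\Big),\\[3mm]
\displaystyle \dot v_i=-\frac1N\sum_{j\ne i}A(v_i-v_j)\big(s(v_i)-s(v_j)\big),\qquad v_i(0)=V_i .
\end{cases}
\end{equation}
It has been extended to the Vlasov--Maxwell--Landau system, where correct relaxation to the Maxwellian is observed numerically \cite{IH}.

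Most of the theory of \eqref{method} bounds the error of the solution by the error of the score. Such bounds were obtained on the torus in \cite{HW}, for Maxwell molecules in \cite{IHW}, and for the Coulomb kernel in \cite{Ilin}. They do not say whether the score error stays small once the network is trained on its own output. Closest to our setting is the work of Kim, Lee and Son \cite{KLS}, who control this feedback on finite time intervals for a kernel estimator with a Tikhonov penalty. To our knowledge, the stability of the Maxwellian under \eqref{method} has not been studied.

Our starting point is that the two lines of \eqref{method} use different inner products. The loss weighs all directions equally, whereas the collision operator is anisotropic. A field can therefore appear to compress the particles when it is fitted, and dilate them when it is applied. We obtain the following results.
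\begin{itemize}
\item Nonlinear stability, uniformly in $N$ and in time, is decided by the roots of an explicit polynomial, apart from the marginal case (Theorem~\ref{thm:crit}).
\item Networks of gradient form are stable if the training is fast enough (Theorem~\ref{thm:grad}). The condition on the training cannot be dropped (Proposition~\ref{prop:slow}).
\item Every network becomes unstable, at any prescribed rate, when one suitable neuron is attached to its three outputs (Theorem~\ref{thm:neuron}).
\item There are five-parameter models for which a sample of $M$ collapses toward a line. This happens arbitrarily soon if the model varies slowly with $N$ (Theorem~\ref{thm:collapse}).
\end{itemize}
Whether a score network should be a gradient has been debated in generative modeling \cite{SH,Chao}, where the constraint is not needed for exact sampling \cite{HP}. Our results give a reason for it that comes from the collision operator.

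Section~\ref{sec:2} specifies the network and its training. Section~\ref{sec:3} proves the stability criterion, and Section~\ref{sec:4} applies it to gradient networks. Section~\ref{sec:5} contains the three unstable examples, and Section~\ref{sec:6} concludes.

\section{The particle method near equilibrium}\label{sec:2}
This section rewrites \eqref{method} in terms of the deviation of the score from $-v$.

\subsection{Particle formulation}
Set $A(0)=0$ and $\psi_*=\psi(v_*)$. For a probability measure $\mu$ and vector fields $\phi,\psi$, let
\begin{align*}
L_\mu\psi(v)&=\int A(v-v_*)(\psi-\psi_*)\,\rd\mu(v_*),\\
D_\mu(\phi,\psi)&=\int\phi\cdot L_\mu\psi\,\rd\mu=\frac12\iint(\phi-\phi_*)\cdot A(v-v_*)(\psi-\psi_*)\,\rd\mu(v)\rd\mu(v_*).
\end{align*}
With $\mu_t=\frac1N\sum_i\delta_{v_i(t)}$, the particles solve $\dot v_i=-L_{\mu_t}s(v_i)$. Since $|A(z)|\le1/|z|$ and $A(z)z=0$,
\begin{equation}\label{basic}
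|L_\mu\psi|\le\Lip(\psi),\qquad L_\mu\psi=0\ \text{ for }\psi\in\cK:=\operatorname{span}\{e_1,e_2,e_3,v\}.
\end{equation}
Momentum and energy are conserved because $D_\mu$ is symmetric. The interaction is discontinuous where two velocities coincide, but such configurations are never reached.

\begin{proposition}\label{prop:coll}
Let $v_1,\dots,v_N$ be distinct and solve $\dot v_i=-L_{\mu_t}s_t(v_i)$ on a bounded interval $[0,T)$, with $\sup_t\Lip(s_t)<\infty$. Then they have distinct limits as $t\to T$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:coll}.
\end{proof}

\subsection{Training the score}
We use a network with a linear output layer and an affine skip connection:
\begin{equation}\label{net}
s(v)=-v+\sum_{j=1}^nc_j\psi_j(v;\theta),\qquad(\psi_1,\psi_2,\psi_3,\psi_4)=(e_1,e_2,e_3,v),\qquad n\ge5 .
\end{equation}
Here $c$ collects the output weights and $\theta$ the finitely many hidden weights. We write $c'=(c_5,\dots,c_n)$. The score of every Maxwellian is represented exactly, with $c'=0$. In the usual vector-valued architecture, each neuron $h$ of the last hidden layer supplies the three features $he_1,he_2,he_3$. In a gradient network it supplies the single feature $\nabla h$.

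Let $\ad\psi=v\cdot\psi-\nabla\cdot\psi$ be the adjoint of $\nabla$ in $L^2(M)$, and define
\[
G_{jl}(\mu,\theta)=\int\psi_j\cdot\psi_l\,\rd\mu,\qquad
m_j(\mu,\theta)=\int\ad\psi_j\,\rd\mu,\qquad
B_{jl}(\mu,\theta)=D_\mu(\nabla\ad\psi_j,\psi_l).
\]
Then $m(M,\theta)=0$ for all $\theta$, and the first four columns of $B(\mu,\theta)$ vanish. The loss is
\[
\ell=c\cdot G(\mu_t,\theta)c-2\,m(\mu_t,\theta)\cdot c+\int(|v|^2-6)\,\rd\mu_t .
\]
We consider two training rules, indexed by the training time scale $\varepsilon\ge0$:
\begin{align}
\varepsilon>0:&\qquad\varepsilon(\dot c,\dot\theta)=-\tfrac12\nabla_{c,\theta}\,\ell,\qquad c(0)=0,\quad\theta(0)=\theta_0;\label{flow}\\
\varepsilon=0:&\qquad\theta\equiv\theta_0,\qquad c=G(\mu_t,\theta_0)^{-1}m(\mu_t,\theta_0).\label{exact}
\end{align}
Rule \eqref{flow} trains all weights, starting from the exact equilibrium score. It is the continuous-time form of taking a few warm-started gradient steps per time step. Rule \eqref{exact} minimizes the loss exactly over the output layer.

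\section{Stability analysis}\label{sec:3}
In this section we reduce the coupled system of particles and weights to a linear equation whose size does not depend on $N$. We assume the following.
\begin{itemize}
\item[] (A.1) The features are smooth in $(v,\theta)$. Locally uniformly in $\theta$, $\nabla_v\psi_j$ is bounded and each derivative of $\psi_j$ grows at most polynomially in $v$.
\item[] (A.2) The fields $\psi_1(\cdot;\theta_0),\dots,\psi_n(\cdot;\theta_0)$ are linearly independent.
\end{itemize}
Assumption (A.1) holds for \texttt{swish} and \texttt{tanh} networks of any depth, and for their gradients. From now on, $G$ and $B$ without arguments are evaluated at $(M,\theta_0)$, and $D=D_M$. By (A.2), $G$ is positive definite. Define the polynomial
\[
\chi_\varepsilon(\lambda)=\lambda^{-4}\det(\varepsilon\lambda^2I+\lambda G+B),
\]
and let $\lambda_*$ be the largest real part of its roots. Constants in this section may depend on the network and on $\varepsilon$, but not on $N$.

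\begin{theorem}[Stability criterion]\label{thm:crit}
Assume (A.1) and (A.2).
\begin{itemize}
\item[(i)] Let $\lambda_*<0$. There is $q\ge2$, and for each $K$ there are $\rho,\lambda,C>0$, with the following property. If the $V_i$ are distinct, $\int|v|^q\rd\mu_0\le K$ and $W_2(\mu_0,M)\le\rho$, then the solution is global and
\[
\max_i|\dot v_i(t)|\le Ce^{-\lambda t}\,|m(\mu_0,\theta_0)| .
\]
In particular, if $V_i\stackrel{i.i.d.}\sim M$, then $\sup_{t\ge0}\max_i|v_i(t)-V_i|=\mathcal O(N^{-1/2})$ in probability.
\item[(ii)] Let $0<\lambda<\lambda_*$ and $V_i\stackrel{i.i.d.}\sim M$. There is $\rho>0$ such that
\[
\mathbb P\Big(W_2(\mu_t,M)\ge\rho\ \text{ for some }t\le\frac{\log N}{2\lambda}\Big)\longrightarrow1\qquad\text{as }N\to\infty .
\]
\end{itemize}
\end{theorem}

The proof uses one lemma. Put $x=(c',\dot c)$ if $\varepsilon>0$ and $x=c'$ if $\varepsilon=0$. Since $Bc$ depends only on $c'$, the linear equation
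\begin{equation}\label{linear}
\varepsilon\ddot c+G\dot c+Bc=0
\end{equation}
gives a closed system $\dot x=Jx$, and $c_1,\dots,c_4$ are recovered from $x$ by integration. Hence the eigenvalues of $J$ are the roots of $\chi_\varepsilon$. We measure the distance from equilibrium by
\[
\Delta(t)=W_2(\mu_0,M)+\max_i|v_i(t)-V_i|+|\theta(t)-\theta_0|+|c(t)| .
\]

\begin{lemma}\label{lem:red}
Let $q$ be large and $\int|v|^q\rd\mu_0\le K$. There are $\rho_1,C>0$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, as long as $\Delta\le\rho_1$, the solution can be continued and satisfies
\begin{gather}
\max_i|\dot v_i|+|\dot\theta|+|\dot c|\le C|x|,\qquad|\dot x-Jx|\le\omega(\Delta)|x|,\label{red1}\\
|c(t)|+|x(t)|\le C\sup_{t'\le t}|m(\mu_{t'},\theta(t'))|\le C^2\sup_{t'\le t}W_2(\mu_{t'},M).\label{red2}
\end{gather}
\end{lemma}
\begin{proof}
While $\Delta\le1$, the $q$-th moment of $\mu_t$ is bounded. The integrands defining $G$, $m$, $B$, $\partial_\theta G$ and $\partial_\theta m$ are continuous and polynomially bounded. For $B$, continuity on the diagonal holds because the integrand is locally $\mathcal O(|v-v_*|)$. Take $q$ larger than twice the growth exponents of these integrands and of the $v$-gradients of $\psi_j\cdot\psi_l$ and $\ad\psi_j$. Denote values at $(\mu_t,\theta(t))$ by a subscript $t$. By uniform integrability,
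\[
|G_t-G|+|B_t-B|+|(\partial_\theta m)_t|\le\omega(\Delta)
\]
for some modulus $\omega$. Also $|m_t|\le CW_2(\mu_t,M)$, by the Cauchy--Schwarz inequality along an optimal coupling. Choose $\rho_1\le1$ so that $G_t\succeq\frac12G$.

By \eqref{basic}, $|\dot v_i|\le C|c'|$. The first four features do not depend on $\theta$, so $|\dot\theta|\le C|c'|$. Hence $|\dot G_t|\le C|c'|$. Under both training rules we have
\[
\varepsilon\dot c=m_t-G_tc,\qquad\dot m_t=-B_tc+(\partial_\theta m)_t\dot\theta .
\]
Differentiating the first identity gives
\[
\varepsilon\ddot c+G_t\dot c+B_tc=(\partial_\theta m)_t\dot\theta-\dot G_tc .
\]
The right side is at most $C(\omega(\Delta)+\Delta)|c'|$, and $B_tc$ depends only on $c'$. In particular $|\dot c|\le C|c'|$ when $\varepsilon=0$. Comparison with \eqref{linear} proves \eqref{red1}, after enlarging $\omega$.

For $\varepsilon=0$, \eqref{red2} follows from \eqref{exact}. For $\varepsilon>0$, we have $\varepsilon\frac{\rd}{\rd t}|c|\le|m_t|-C^{-1}|c|$ and $c(0)=0$. This bounds $c$, and then $\varepsilon\dot c=m_t-G_tc$ bounds $\dot c$. Continuation follows from Proposition~\ref{prop:coll}.
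\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
(i) All eigenvalues of $J$ have negative real part. A quadratic Lyapunov function for $J$ and \eqref{red1} give $\rho_2\in(0,\rho_1]$ such that $|x(t)|\le Ce^{-\lambda t}|x(0)|$ as long as $\Delta\le\rho_2$. For small $\rho$, \eqref{flow} and \eqref{exact} give $|c(0)|+|x(0)|\le C|m(\mu_0,\theta_0)|\le C\rho$. Thus
\[
\Delta(t)\le\Delta(0)+C\int_0^t|x|\le C\rho .
\]
If $C\rho<\rho_2$, the level $\rho_2$ is never reached, and the stated bound follows from \eqref{red1}. For i.i.d.\ data, take $K>\int|v|^qM$. The hypotheses then hold with probability tending to one, and $\E|m(\mu_0,\theta_0)|^2=\mathcal O(1/N)$.

(ii) We first check that the sampling noise excites an unstable mode. By the central limit theorem, $\sqrt N\,m(\mu_0,\theta_0)$ converges in law to a centered Gaussian vector $\xi$ with covariance $\int\ad\psi_j\,\ad\psi_l\,M$. So $\sqrt N\,x(0)$ converges in law to $Z=(0,\xi/\varepsilon)$ if $\varepsilon>0$, and to $Z=(G^{-1}\xi)'$ if $\varepsilon=0$.

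Take a root $z$ with $\operatorname{Re}z=\lambda_*$ and $\nu\in\mathbb C^n\setminus\{0\}$ with $\nu^\top(\varepsilon z^2I+zG+B)=0$. The linear form
\[
\mathcal F(x)=\nu^\top(\varepsilon\dot c-z^{-1}Bc)
\]
satisfies $\mathcal F(Jx)=z\mathcal F(x)$ by \eqref{linear}, and $\mathcal F(Z)=\nu^\top\xi$. If $\nu^\top\xi$ had zero variance, then $\ad\sum_j\nu_j\psi_j=0$. This would give $\nu^\top B=0$ and so $\nu^\top(\varepsilon zI+G)=0$, which is impossible for $\operatorname{Re}z>0$. Therefore $\mathcal F(Z)\ne0$ almost surely.

We now use a Chetaev function. Pick $\lambda'\in(\lambda,\lambda_*)$ that is not the real part of an eigenvalue of $J$. Split $x=x_++x_-$ along the spectral subspaces with real parts above and below $\lambda'$. The form $\mathcal F$ vanishes on the second subspace, so $Z_+\ne0$ almost surely. Let
\[
Q(x)=\int_{-\infty}^0|e^{t(J-\lambda')}x_+|^2\rd t-\int_0^\infty|e^{t(J-\lambda')}x_-|^2\rd t .
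\]
Then $\nabla Q(x)\cdot Jx=2\lambda'Q(x)+|x_+|^2+|x_-|^2$. By \eqref{red1} there is $\rho_2\in(0,\rho_1]$ such that
\begin{equation}\label{cone}
\frac{\rd}{\rd t}Q(x)\ge2\lambda'Q(x)+\tfrac14|x|^2\qquad\text{as long as }\Delta\le\rho_2 .
\end{equation}

For fixed $t_0$, \eqref{red1} and Gr\"onwall's inequality show that $\sup_{t\le t_0}\Delta\to0$ in probability and that $\sqrt N\,x(t_0)\to e^{t_0J}Z$ in law. Moreover $Q(e^{t_0J}Z)\to+\infty$ almost surely as $t_0\to\infty$. Taking first $t_0$ and then $N$ large, the event
\[
\int|v|^q\rd\mu_0\le K,\qquad\sup_{t\le t_0}\Delta\le\rho_2/2,\qquad Q(x(t_0))>1/N
\]
has probability as close to one as we wish.

On this event, let $T$ be the first time at which $\Delta=\rho_2$. Since $Q\le C|x|^2$, \eqref{cone} gives $\frac{\rd}{\rd t}\sqrt Q\ge\lambda'\sqrt Q+C^{-1}|x|$ on $[t_0,T)$. Consequently
\[
C|x(t)|\ge N^{-1/2}e^{\lambda'(t-t_0)},\qquad\int_{t_0}^t|x|\le C|x(t)|,
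\]
with $C$ independent of $t_0$. By \eqref{red2}, $x$ is bounded before time $T$. So the first inequality gives $T\le t_0+C+\frac{\log N}{2\lambda'}\le\frac{\log N}{2\lambda}$ for large $N$. The second gives $\rho_2/2\le\Delta(T)-\Delta(t_0)\le C|x(T)|$. Now \eqref{red2} bounds $\sup_{t\le T}W_2(\mu_t,M)$ below by a positive constant independent of $t_0$ and $N$.
\end{proof}

\begin{remark}\label{rem:fp}
For the Fokker--Planck equation $\partial_tf=\nabla\cdot(\nabla f+vf)$, the particles follow $\dot v_i=-s(v_i)-v_i$. The analogue of $B$ is then $\int\ad\psi_j\,\ad\psi_l\,M$, which is symmetric and positive semidefinite. In that case \eqref{linear} has no exponentially growing solution, for any network and any $\varepsilon$. The instabilities below are thus caused by the collision operator.
\end{remark}

\section{Gradient networks}\label{sec:4}
We now show that the criterion is met when the features are gradients. No approximation property of the network is needed. Smooth radial features $h(|v|)v$, the type introduced in \cite[Section 5.5]{HW} to reduce oscillations, are a special case.

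\begin{theorem}\label{thm:grad}
Assume (A.1), (A.2), and that each $\psi_j(\cdot;\theta_0)$ is a gradient field. Then there is $\varepsilon_0>0$ such that $\lambda_*<0$ for all $\varepsilon\in[0,\varepsilon_0]$. Hence Theorem~\ref{thm:crit}(i) applies.
\end{theorem}

For $\psi=\nabla\Phi$, the quantity $D(\nabla\ad\psi,\psi)$ is the dissipation of $\frac12\int|\nabla\Phi|^2M$ along the linearized Landau equation. Its nonnegativity is known \cite{GS}, \cite[Section 14]{Villani}. We need a strict version, which we prove with the lifting to two particles used in those works.

\begin{lemma}\label{lem:fisher}
Let $\psi=\nabla\Phi$, where $\Phi$ is smooth with polynomially bounded derivatives. Then
\[
D(\nabla\ad\psi,\psi)\ge\tfrac32D(\psi,\psi),
\]
and $D(\psi,\psi)>0$ unless $\psi\in\cK$.
\end{lemma}
\begin{proof}
Let $\E$ denote integration against $M(v)M(v_*)$. The variables $z=(v-v_*)/\sqrt2$ and $y=(v+v_*)/\sqrt2$ are independent standard Gaussians. Put $r=|z|$, $R_j=(z\times\nabla_z)_j$ and $F=\Phi(v)+\Phi(v_*)$. Since $\nabla\Phi(v)-\nabla\Phi(v_*)=\sqrt2\,\nabla_zF$, two potentials and their lifts satisfy
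\begin{equation}\label{lift}
D(\nabla\Phi,\nabla\tilde\Phi)=\frac1{\sqrt2}\sum_{j=1}^3\E\big[r^{-3}R_jF\,R_j\tilde F\big].
\end{equation}
The lift of $\ad\nabla\Phi$ is $\mathcal NF$, where $\mathcal N$ is the nonnegative Ornstein--Uhlenbeck operator on $\R^6$. It commutes with $R_j$. So it suffices to prove $\E[r^{-3}H\mathcal NH]\ge\frac32\E[r^{-3}H^2]$ for $H=R_jF$.

The function $H$ is even in $z$ and has mean zero on each sphere $|z|=r$. It therefore contains only spherical harmonics of degree at least two, whose eigenvalues are at least $6$. Also $H=\mathcal O(r^2)$ and $\nabla_zH=\mathcal O(r)$ near $z=0$, which justifies the integrations by parts below. We get
\begin{align*}
\E[r^{-3}H\mathcal NH]&=\E\Big[r^{-3}\Big(|\nabla H|^2-\frac3rH\partial_rH\Big)\Big]
\ge\E\Big[r^{-3}\Big((\partial_rH)^2+\frac6{r^2}H^2-\frac3rH\partial_rH\Big)\Big]\\
&=\E\Big[r^{-3}\Big(\partial_rH-\frac3rH\Big)^2\Big]+3\,\E\big[r^{-4}H\partial_rH-r^{-5}H^2\big].
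\end{align*}
Integration by parts against $r^2e^{-r^2/2}\rd r$ gives $\E[r^{-4}H\partial_rH]=\E[(r^{-5}+\frac12r^{-3})H^2]$. This proves the inequality.

If $D(\psi,\psi)=0$, then $\psi(v)-\psi(v_*)$ is parallel to $v-v_*$ for all $v,v_*$. Every vector is then an eigenvector of $\nabla\psi(v)$, so $\nabla\psi=\beta(v)I$. Thus for each $j$, the $j$-th component of $\psi$, and hence $\beta$, depends on the $j$-th coordinate only. So $\beta$ is constant and $\psi\in\cK$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
The operator $\nabla\ad$ maps $\cK$ to itself, so the first four rows of $B$ vanish as well, and $B=\operatorname{diag}(0,B')$. By Lemma~\ref{lem:fisher} and (A.2), the symmetric part of $B'$ is positive definite. Let $G'\succ0$ be the Schur complement of the upper left $4\times4$ block of $G$. Then $\chi_0(\lambda)$ is a positive multiple of $\det(\lambda G'+B')$. If $(\lambda G'+B')\nu=0$ with $\nu\ne0$, then
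\[
\operatorname{Re}\lambda=-\frac{\operatorname{Re}(\bar\nu^\top B'\nu)}{\bar\nu^\top G'\nu}<0 .
\]
This settles $\varepsilon=0$. For $\varepsilon>0$, the polynomial $\chi_\varepsilon$ has $2n-4$ roots. As $\varepsilon\to0$, $n-4$ of them tend to the roots of $\chi_0$. With $z=\varepsilon\lambda$ the equation becomes $\det(z^2I+zG+\varepsilon B)=0$, so for the other $n$ roots $\varepsilon\lambda$ tends to an eigenvalue of $-G$. All roots therefore have negative real part for small $\varepsilon$.
\end{proof}

\section{Instability results}\label{sec:5}
The first two examples show that neither hypothesis of Theorem~\ref{thm:grad} can be removed. The third shows how far from equilibrium the instability can lead. In this section, coordinates are written $v=(v^1,v^2,v^3)$ to distinguish them from particle labels.

\subsection{Example 1: one additional neuron}
\noindent\textit{Setting}.\quad
Let $\sigma(x)=x/(1+e^{-x})$ be the \texttt{swish} activation used in \cite{HW}. We have $\sigma(x)-\sigma(-x)=x$, and we put $\varphi(x)=\sigma(x)+\sigma(-x)=x\tanh(x/2)$. For $\kappa,k>0$ define
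\[
g(v)=v^1-1+\kappa\big(\varphi(v^2)-\varphi(v^3)\big),\qquad F(x)=\sigma\big(\sigma(x+1)-\sigma(x)\big),\qquad h_k=F(kg).
\]
Thus $h_k$ is a \texttt{swish} neuron in a third hidden layer, fed by six neurons in the first layer and two in the second. It switches on across the slightly curved surface $\{g=0\}$. The function $F$ is bounded and nonconstant, and $F'$ decays exponentially.

\medskip\noindent\textit{Result}.

\begin{theorem}\label{thm:neuron}
There is $\kappa>0$ with the following property. Take any network satisfying (A.1) and (A.2), and any $\Lambda,\varepsilon_0>0$. For all large $k$, the network enlarged by the features $h_ke_1,h_ke_2,h_ke_3$ satisfies (A.1) and (A.2), and $\chi_\varepsilon$ has a real root greater than $\Lambda$ for every $\varepsilon\in[0,\varepsilon_0]$. Hence Theorem~\ref{thm:crit}(ii) applies with $\lambda=\Lambda$.
\end{theorem}
\begin{proof}
Let $a=A*M$. Since $|A|\le|z|^{-1}$ and $|\nabla A|\le C|z|^{-2}$, both $a$ and $\nabla a$ are bounded. From $L_M\psi=a\psi-A*(M\psi)$ we obtain
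\[
|\ad L_M\psi+a:\nabla\psi|\le C\langle v\rangle^2\,\|\psi/\langle v\rangle\|_{L^\infty},\qquad\langle v\rangle=1+|v| .
\]
For the original features, $\ad\psi_j$ and $\ad L_M\psi_j$ are therefore polynomially bounded. For the new ones, uniformly in $k$,
\[
\ad(h_ke_j)=-kF'(kg)\,\partial_jg+\mathcal O(\langle v\rangle),\qquad
\ad L_M(h_ke_l)=-kF'(kg)\,(a\nabla g)_l+\mathcal O(\langle v\rangle^2).
\]
Insert these into $B_{jl}=\int\ad\psi_j\,\ad L_M\psi_l\,M$, and use $kg$ in place of $v^1$ as a variable of integration. Each integral $\int k|F'(kg)|\langle v\rangle^pM$ is bounded uniformly in $k$. Hence the entries of $B$ that couple an original feature with a new one are $\mathcal O(1)$. By dominated convergence, the new $3\times3$ block is $k\|F'\|_{L^2}^2\mathsf B+o(k)$, where
\[
\mathsf B_{jl}=\int_{\{g=0\}}\partial_jg\,(a\nabla g)_l\,M\,\rd v^2\rd v^3 .
\]

We claim that $\det\mathsf B<0$ for small $\kappa$. The matrix $A(z)$ is the Hessian of $|z|$, and $|z|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-u|z|^2})u^{-3/2}\rd u$. So $a$ is the Hessian of $\mathcal R(|v|^2)$, with
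\[
\mathcal R(x)=\frac1{2\sqrt\pi}\int_0^\infty\Big(1-(1+2u)^{-3/2}e^{-ux/(1+2u)}\Big)u^{-3/2}\rd u .
\]
Thus $a=2\mathcal R'I+4\mathcal R''\,v\otimes v$ with $\mathcal R''<0$. The reflections $v^2\mapsto-v^2$ and $v^3\mapsto-v^3$ show that $\mathsf B$ is diagonal. As $\kappa\to0$,
\[
\mathsf B_{11}\to\int_{\{v^1=1\}}a_{11}M>0,\qquad
\frac{\mathsf B_{22}}\kappa\to\gamma,\qquad\frac{\mathsf B_{33}}\kappa\to-\gamma,\qquad
\gamma=4\int_{\{v^1=1\}}\mathcal R''\,v^2\varphi'(v^2)\,M<0 .
\]
This proves the claim, and we fix such a $\kappa$.

Let $G_0,B_0$ be the matrices of the original network. Increasing $\Lambda$, we may assume that $\Lambda G_0+B_0$ has positive definite symmetric part. Then $\det(\varepsilon\Lambda^2I+\Lambda G_0+B_0)>0$ for all $\varepsilon\ge0$. Dividing the last three rows by $k$, we find
\begin{equation}\label{negdet}
k^{-3}\det(\varepsilon\Lambda^2I+\Lambda G+B)\longrightarrow\|F'\|_{L^2}^6\,\det\mathsf B\,\det(\varepsilon\Lambda^2I+\Lambda G_0+B_0)<0,
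\end{equation}
uniformly for $\varepsilon\in[0,\varepsilon_0]$. A linear relation among the features would give a common null vector of $G$ and $B$, contradicting \eqref{negdet} at $\varepsilon=0$. So (A.2) holds for large $k$. Then $G\succ0$, and $\chi_\varepsilon(\lambda)>0$ for large $\lambda$, whereas $\chi_\varepsilon(\Lambda)<0$.
\end{proof}

\begin{remark}
The inequality $\chi_\varepsilon(\Lambda)<0$ persists under small changes of the hidden weights. So the unstable networks contain a nonempty open set of weights.
\end{remark}

\subsection{Example 2: a gradient network with slow training}
\noindent\textit{Setting}.\quad
For gradient features the symmetric part of $B'$ is positive, but $B'$ need not be symmetric. In mechanics the antisymmetric part of $B$ in \eqref{linear} is called a circulatory force, and such forces are known to destabilize weakly damped oscillators \cite{Merkin}.

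\medskip\noindent\textit{Result}.

\begin{proposition}\label{prop:slow}
There is a gradient network with $n=6$, satisfying (A.1) and (A.2), for which $\lambda_*>0$ for all large $\varepsilon$.
\end{proposition}
\begin{proof}
The polynomials $\Phi=v^1v^2$ and $\tilde\Phi=v^1v^2(|v|^2-7)$ are eigenfunctions of $\ad\nabla$ with eigenvalues $2$ and $4$. In the notation of \eqref{lift}, $F=z^1z^2+y^1y^2$, and by Mehler's formula the average of $\tilde F$ over $y$ is $\frac12\tilde\Phi(z)$. So $D(\nabla\Phi,\nabla\tilde\Phi)$ is a positive multiple of $\E[r^3-7r]=-3\E[r]\ne0$. For the features $\nabla\Phi,\nabla\tilde\Phi$, the off-diagonal entries of $B'$ are $2$ and $4$ times this number, so they differ.

Multiply both potentials by a smooth cutoff at a large radius. The entries still differ, and now (A.1) and (A.2) hold. By Lemma~\ref{lem:fisher}, we can replace the two features by linear combinations for which the symmetric part of $B'$ is the identity. The eigenvalues of $B'$ are then $1\pm\mathrm i\beta$ with $\beta\ne0$. With $z=\sqrt\varepsilon\lambda$, the characteristic equation is $\det(z^2I+\varepsilon^{-1/2}zG+B)=0$. As $\varepsilon\to\infty$, one of its roots tends to the square root of $-1-\mathrm i\beta$ that has positive real part.
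\end{proof}

\subsection{Example 3: collapse toward a line}
\noindent\textit{Setting}.\quad
The distance $\rho$ in Theorem~\ref{thm:crit}(ii) could be small, so one might hope that the instability always saturates harmlessly. To rule this out we take $n=5$ and the exact training rule \eqref{exact}. For a large parameter $b$, let
\[
\Omega_j=\big\{v:\big||v|-b\big|\le j/b\big\},\qquad\eta=M(\Omega_1)\asymp be^{-b^2/2},\qquad P=b^{1/10},\qquad k=\frac1{b\eta}.
\]
Fix $\zeta\in C_c^\infty(-1,1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-\frac12,\frac12]$. With $\hat v=v/|v|$ and $u=\hat v\cdot e_1$, put
\[
E(v)=\zeta\big(b(|v|-b)\big)\big[u^2\,\Pi(v)e_1-2u(1-u^2)\hat v\big],\qquad p(v)=\zeta\big(b(|v|-b)\big)\,u^2(1-u^2).
\]
The field $E$ is chosen so that the projection $\Pi$ reverses its first component:
\begin{equation}\label{signs}
e_1\cdot E=-p,\qquad e_1\cdot\Pi(v)E=p,\qquad0\le p\le\tfrac14 .
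\end{equation}
The fifth feature is
\begin{equation}\label{feature}
\psi(v)=Sv+w(v),\qquad S=\operatorname{diag}(1,0,-1),\qquad w(v)=Pb\,\sin(kv^1)\,E(v).
\end{equation}
The linear part $Sv$ moves the bulk of the particles. The part $w$ is supported in a thin shell far in the tail. There, by \eqref{signs}, it gathers the particles at the points where the loss rewards a still larger value of $|c_5|$.

\medskip\noindent\textit{Result}.

\begin{theorem}\label{thm:collapse}
For every $\alpha>0$ there is $b_0$ such that the following holds for $b\ge b_0$ and $N\ge e^{b^3}$. Run the method with the features $e_1,e_2,e_3,v,\psi$, the rule \eqref{exact}, and $V_i\stackrel{i.i.d.}\sim M$. With probability at least $1-N^{-1/6}$, there are a time $t\le\alpha+e^{-b^2/3}\log N$ and a coordinate axis $\R e_j$ such that
\[
\frac1N\sum_{i=1}^N\dist\big(v_i(t),\R e_j\big)\le\alpha .
\]
\end{theorem}

For fixed $b$, this gives a single model whose error is of order one at a time $\mathcal O(\log N)$. For $b=(\log N)^{1/4}$, every derivative of $\psi$ is of size $N^{o(1)}$, and both the time and the distance to the axis can be taken to tend to zero. The exact solution is $f\equiv M$, so the method then fails to converge uniformly on any interval $[0,T]$.

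We first reduce the method to an autonomous system. Let $\bar v$ and $\Theta$ be the mean and temperature of the particles, which are conserved. When $c_5=0$, the loss is minimized by $s=-v+s_0$, where $s_0(v)=v-(v-\bar v)/\Theta$. Equivalently, $\int(\ad\phi-s_0\cdot\phi)\,\rd\mu=0$ for all $\phi\in\cK$. Eliminating $c_1,\dots,c_4$ from \eqref{exact} gives
\begin{equation}\label{c5}
c_5=\frac{\tilde m(\mu)}{\Gamma(\mu)},\qquad\tilde m(\mu)=\int(\ad\psi-s_0\cdot\psi)\,\rd\mu,\qquad\Gamma(\mu)=\min_{\phi\in\cK}\int|\psi-\phi|^2\rd\mu .
\end{equation}
Hence $v_i(t)=X_i(\tau(t))$, where $\dot\tau=c_5$, $\tau(0)=0$, and
\begin{equation}\label{auto}
X_i'(\tau)=-L_{\nu_\tau}\psi(X_i(\tau)),\qquad X_i(0)=V_i,\qquad\nu_\tau=\frac1N\sum_i\delta_{X_i(\tau)} .
\end{equation}
By Proposition~\ref{prop:coll}, \eqref{auto} has a unique solution for all $\tau\in\R$. We must show that $\tilde m$ keeps its sign over a long range of $\tau$. This takes three lemmas. Fix $\tau_*\ge1$. Constants may depend on $\tau_*$ but not on $b$ or $N$, and throughout $b$ is large and $N\ge e^{b^3}$.

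\begin{lemma}\label{lem:event}
Let $\mathcal G=\{p\ge\frac18,\ |\cos(kv^1)|\le\frac12\}$. With probability at least $1-N^{-1/6}$, the $V_i$ are distinct and
\begin{gather}
|\bar v|+\Big|\int|v|^2\rd\mu_0-3\Big|\le CN^{-2/5},\qquad|\tilde m(\mu_0)|\ge N^{-3/4},\label{E1}\\
\mu_0(\Omega_4)\le C\eta,\qquad\mu_0(\mathcal G)\ge C^{-1}\eta,\qquad\mu_0(|v|>b/3)\le e^{-b^2/20},\label{E2}\\
\mu_0(\Omega_4\cap\mathcal B)\le CP^4b^{-2}\eta\quad\text{for every ball $\mathcal B$ of radius }2P^2.\label{E3}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:event}.
\end{proof}

The rest of the argument is deterministic and takes place on this event.

\begin{lemma}\label{lem:shell}
For $|\tau|\le\tau_*$ we have $|X_i'|\le CP$ for all $i$. Let $\mathcal I$ be the set of particles that visit $\Omega_1$ at some $|\tau|\le\tau_*$. These stay in $\Omega_2$ for all $|\tau|\le\tau_*$, so $|\mathcal I|\le C\eta N$. For $i\in\mathcal I$,
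\begin{equation}\label{shell}
\Big|\frac{\rd}{\rd\tau}p(X_i)\Big|\le Cb^{-1/2},\qquad(X_i^1)'=-P\,p(V_i)\sin(kX_i^1)+\mathcal O(1).
\end{equation}
\end{lemma}
\begin{proof}
We use a continuity argument, in either direction of $\tau$. Suppose that so far no particle has moved a distance $P^2$, and no particle starting outside $\Omega_4$ has reached $\Omega_3$. By \eqref{E2} and \eqref{E3}, for every $v\in\Omega_2$,
\begin{equation}\label{masses}
\nu_\tau(\Omega_3)\le C\eta,\qquad\nu_\tau(|v_*|>b/2)\le e^{-b^2/20},\qquad\nu_\tau(|v_*-v|\le1/b)\le CP^4b^{-2}\eta .
\end{equation}
The conservation laws and \eqref{E1} give $\int|v_*|^2\rd\nu_\tau\le4$ and $|\int_{|v_*|\le b/2}v_*\,\rd\nu_\tau|\le C/b$. The functions $A(z)$ and $A(z)Sz$ are homogeneous of degrees $-1$ and $0$. A second-order Taylor expansion at $z=v$ therefore yields, for $v\in\Omega_4$,
\begin{equation}\label{taylor}
\int_{|v_*|\le b/2}A(v-v_*)\,\rd\nu_\tau=A(v)+\mathcal O(b^{-3}),\qquad L_{\nu_\tau}(Sv)=A(v)Sv+\mathcal O(b^{-2}).
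\end{equation}

We claim that
\begin{equation}\label{Lw}
L_{\nu_\tau}w(v)=A(v)w(v)+\mathcal O(b^{-3/2})\qquad\text{for all }v .
\end{equation}
Note that $|w|\le CPb$ and $\Lip(w)\le CPbk=CP/\eta$. If $v\notin\Omega_2$, then $v$ is at distance at least $1/b$ from the support of $w$, and $|L_{\nu_\tau}w(v)|\le CPb^2\eta$. If $v\in\Omega_2$, we split the integral into three parts and use \eqref{masses}.
\begin{itemize}
\item The region $|v_*-v|\le1/b$ contributes at most $\Lip(w)\cdot CP^4b^{-2}\eta\le CP^5b^{-2}=Cb^{-3/2}$.
\item The rest of the region $|v_*|>b/2$ contributes at most $CPb^2e^{-b^2/20}$.
\item On $|v_*|\le b/2$ we have $w(v_*)=0$, so by \eqref{taylor} the contribution is $A(v)w(v)+\mathcal O(Pb^{-2})$.
\end{itemize}
This proves \eqref{Lw}.

By \eqref{basic} and \eqref{Lw}, all speeds are at most $CP$. The range of $A(v)$ is orthogonal to $v$, so by \eqref{taylor} and \eqref{Lw} the radial speed in $\Omega_4$ is at most $Cb^{-3/2}$. Since $CP\tau_*\ll P^2$ and $Cb^{-3/2}\tau_*\ll1/b$, neither supposition can fail for $|\tau|\le\tau_*$. For the same reason, the particles of $\mathcal I$ stay in $\Omega_2$.

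The radial derivative of $p$ is $\mathcal O(b)$ and its tangential derivative is $\mathcal O(1/b)$. This gives the first bound in \eqref{shell}. For the second, \eqref{signs} gives $e_1\cdot A(v)w(v)=\frac{Pb}{|v|}p(v)\sin(kv^1)$. Replacing $\frac b{|X_i|}p(X_i)$ by $p(V_i)$ costs $\mathcal O(Pb^{-1/2})$, and $|L_{\nu_\tau}(Sv)|\le1$.
\end{proof}

\begin{lemma}\label{lem:motor}
For $|\tau|\le\tau_*$,
\[
\operatorname{sign}(\tau)\big(\tilde m(\nu_\tau)-\tilde m(\mu_0)\big)\ge C^{-1}P\min(1,kP|\tau|).
\]
\end{lemma}
\begin{proof}
Put $r=kP|\tau|$ and $\bar r=\min(1,r)$, so that $|\tau|\le\tau_*\bar r$. By \eqref{signs},
\begin{equation}\label{split}
\ad\psi-s_0\cdot\psi=\frac P\eta\,p\cos(kv^1)+Pb\sin(kv^1)\,\ad E+v\cdot Sv-s_0\cdot\psi .
\end{equation}
We first show that the integrals of the last three terms change by $\mathcal O(\bar r)$. The second term is supported in $\Omega_1$. It is $\mathcal O(Pb^2)$ with gradient $\mathcal O(Pb^2k)$, so by Lemma~\ref{lem:shell} its integral changes by at most $CPb^2\eta\,\bar r$. For the third term,
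\begin{equation}\label{energy}
\frac{\rd}{\rd\tau}\frac12\int v\cdot Sv\,\rd\nu_\tau=-\int\psi\cdot L_{\nu_\tau}(Sv)\,\rd\nu_\tau=-D_{\nu_\tau}(Sv,Sv)+\mathcal O(Pb\eta),
\end{equation}
and $0\le D_{\nu_\tau}(Sv,Sv)\le\int|v|\,\rd\nu_\tau\le2$. For the fourth term, the coefficients of $s_0$ are $\mathcal O(N^{-2/5})$, so the derivative of its integral is at most $N^{-2/5}e^{Cb^2}\le1$.

Only particles of $\mathcal I$ contribute to the first term. For such a particle let $p_i=p(V_i)$ and $y=\operatorname{sign}(\tau)\cos(kX_i^1)$, viewed as a function of $r$ with the sign of $\tau$ fixed. By \eqref{shell},
\[
\frac{\rd y}{\rd r}\ge p_i(1-y^2)-\delta,\qquad\delta=\frac CP,\qquad|y|\le1 .
\]
We claim that
\begin{equation}\label{loss}
p_i\big(y(r)-y(0)\big)\ge-2\delta\bar r .
\end{equation}
For $r\le1$ this follows from $\rd y/\rd r\ge-\delta$. For $r>1$ it is trivial if $p_i\le\delta$. If $p_i>\delta$, then $y$ is strictly increasing wherever $|y|<1-\delta/p_i$. So $y$ cannot cross any of these levels downward, and $y(r)-y(0)\ge-\delta/p_i$. This proves \eqref{loss}.

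If $V_i\in\mathcal G$, then $|y(0)|\le\frac12$, and $\rd y/\rd r\ge\frac7{128}-\delta\ge\frac1{20}$ wherever $|y|\le\frac34$. For these particles $p_i(y(r)-y(0))\ge\bar r/160$. Finally, $|p(X_i)-p_i|\le Cb^{-1/2}\bar r$ by \eqref{shell}. Summing over $\mathcal I$ and using \eqref{E2},
\[
\operatorname{sign}(\tau)\big(\tilde m(\nu_\tau)-\tilde m(\mu_0)\big)\ge\frac P\eta\Big(\frac{\mu_0(\mathcal G)}{160}-C\eta\,(\delta+b^{-1/2})\Big)\bar r-C\bar r\ge(C^{-1}P-C)\,\bar r .
\]
The lemma follows because $P\to\infty$ with $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
We first show that there is $\beta\in(0,1)$ such that, for probability measures $\nu$,
\begin{equation}\label{rigid}
\int|v|^2\rd\nu\le4,\quad\Big|\int v\,\rd\nu\Big|\le\beta,\quad D_\nu(Sv,Sv)\le\beta
\quad\Longrightarrow\quad\min_j\int\dist(v,\R e_j)\,\rd\nu\le\alpha .
\end{equation}
Otherwise a sequence of counterexamples with $\beta\to0$ has a subsequence converging in $W_1$. The function $Sz\cdot A(z)Sz$ is continuous and nonnegative, so the limit $\nu$ has mean zero and $D_\nu(Sv,Sv)=0$. Thus the difference of any two distinct points in the support of $\nu$ is an eigenvector of $S$, that is, parallel to a coordinate axis. No nondegenerate triangle has all its sides parallel to coordinate axes. So the support lies in a line parallel to an axis, and this line contains the mean $0$. This is a contradiction.

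Take $\tau_*=5/\beta$ and work on the event of Lemma~\ref{lem:event}. Let $\mathcal T=[0,\tau_*]$ if $\tilde m(\mu_0)>0$ and $\mathcal T=[-\tau_*,0]$ otherwise. By \eqref{E1} and Lemma~\ref{lem:motor}, $\tilde m(\nu_\tau)$ has constant sign on $\mathcal T$ and
\[
|\tilde m(\nu_\tau)|\ge N^{-3/4}+C^{-1}P\min(1,kP|\tau|).
\]
Next, $\Gamma(\nu_\tau)\le\int|\psi|^2\rd\nu_\tau\le8+CP^2b^2\eta\le9$. Also $\Gamma(\nu_\tau)>0$. Indeed, a configuration with $\Gamma=0$ is a rest point of \eqref{auto}, while our solution is not constant by Lemma~\ref{lem:motor}. By \eqref{c5}, $\tau(t)$ therefore traverses $\mathcal T$ within the time
\[
\int_{\mathcal T}\frac{\Gamma(\nu_\tau)}{|\tilde m(\nu_\tau)|}\,\rd\tau\le\frac{C\log N}{kP}+\frac CP\le e^{-b^2/3}\log N+\alpha ,
\]
where we used $k\asymp b^{-2}e^{b^2/2}$.

Finally, $|\frac12\int v\cdot Sv\,\rd\nu_\tau|\le2$, so \eqref{energy} gives $\int_{\mathcal T}D_{\nu_\tau}(Sv,Sv)\,\rd\tau\le5$. Hence $D_{\nu_\tau}(Sv,Sv)\le\beta$ for some $\tau\in\mathcal T$, and \eqref{rigid} completes the proof.
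\end{proof}

\begin{remark}
The estimated entropy decay rate monitored in \cite{HW,IHW,IH} is $-D_{\mu_t}(s,s)$. It stays nonpositive during the collapse, and the conserved quantities are exact, so neither property excludes the failure. There is no conflict with the relative entropy bounds of \cite{HW,IHW,Ilin}. Those bounds require the score error to be small for the evolved distribution, and minimizing the loss over a class that contains the score of the exact solution does not ensure this.
\end{remark}

\section{Conclusion}\label{sec:6}
We have shown that the stability of thermal equilibrium under the score-based particle method depends on how the score is parametrized. Gradient networks inherit stability from the monotonicity of the Fisher information, uniformly in time and in the number of particles, provided they are trained fast enough. Vector-valued networks can be unstable, and the instability can carry an equilibrium sample arbitrarily close to a line. This suggests writing the score as the gradient of a scalar network for long simulations.

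The analysis is in continuous time, with gradient flow or exact minimization in place of Adam-type optimizers, and the stability theorem is local. The unstable networks are constructed, and Theorem~\ref{thm:collapse} is asymptotic, with a threshold $b_0$ that we have not estimated. We do not claim that the particular networks used in \cite{HW,IHW,IH} are unstable. How often a randomly initialized network is unstable remains open. For any given network of the form \eqref{net}, this can be tested by computing $G$ and $B$.

\appendix

\section{Proof of Proposition~\ref{prop:coll}}\label{app:coll}
\begin{proof}
The argument parallels the one for point vortices of equal sign \cite{MP}. The speeds are bounded by \eqref{basic}, so the limits exist. Suppose that the set $\mathcal I$ of all particles tending to some point has at least two elements. Let $\bar v$ be their mean and $Y=\sum_{i\in\mathcal I}|v_i-\bar v|^2>0$. After symmetrization, the interactions within $\mathcal I$ contribute
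\[
-\frac1N\sum_{i,j\in\mathcal I}(v_i-v_j)\cdot A(v_i-v_j)\big(s_t(v_i)-s_t(v_j)\big)=0
\]
to $\dot Y$. For $t$ near $T$, the other particles generate a velocity field $U_t$ that is uniformly Lipschitz near the common limit. Hence
\[
\dot Y=2\sum_{i\in\mathcal I}(v_i-\bar v)\cdot\big(U_t(v_i)-U_t(\bar v)\big)\ge-CY ,
\]
which contradicts $Y\to0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:event}}\label{app:event}
\begin{proof}
We first check the bounds with $M$ in place of $\mu_0$. We have $M(\Omega_4)\le C\eta$ and $M(|v|>b/3)\le Cbe^{-b^2/18}$. Given $|v|$, the variable $u$ is uniform on $[-1,1]$, and $u^2(1-u^2)\ge\frac18$ on a fixed interval. Since $kb\to\infty$, we have $|\cos(k|v|u)|\le\frac12$ on at least a quarter of that interval when $v\in\Omega_{1/2}$. So $M(\mathcal G)\ge C^{-1}\eta$.

Each ball of radius $2P^2$ that meets $\Omega_4$ lies in one of $\mathcal O(b^3)$ balls of radius $3P^2$ centered at lattice points. The intersection of such a ball with $\Omega_4$ subtends a solid angle $\mathcal O(P^4b^{-2})$, so its Gaussian measure is at most $CP^4b^{-2}\eta$.

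Let $\psi^\perp$ be $\psi$ minus its $L^2(M)$-projection on $\cK$. Consider the indicators of all the sets above, together with the functions $v^j$, $|v|^2$, $\psi^\perp\cdot e_j$ and $\psi^\perp\cdot v$. Each has variance at most $e^{Cb^2}$. By Chebyshev's inequality, all their empirical means are within $N^{-2/5}$ of their expectations, except with probability $e^{Cb^2}N^{-1/5}$. Since $N\ge e^{b^3}$, this gives \eqref{E2}, \eqref{E3} and the first part of \eqref{E1}. It also gives $|\int s_0\cdot\psi^\perp\rd\mu_0|\le CN^{-4/5}$.

Adding an element of $\cK$ to $\psi$ does not change $\tilde m$. Therefore
\[
\tilde m(\mu_0)=\frac1N\sum_{i=1}^N\ad\psi^\perp(V_i)+\mathcal O(N^{-4/5}).
\]
The summands are centered and have third absolute moment at most $e^{Cb^2}$. Their variance is bounded below, by the Cauchy--Schwarz inequality and
\[
\int\ad\psi^\perp\;\tfrac12\,v\cdot Sv\;M=\int\psi\cdot Sv\,M=2+o(1),
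\]
where we used that $Sv$ is orthogonal to $\cK$. By the Berry--Esseen theorem, their empirical mean lies in $[-2N^{-3/4},2N^{-3/4}]$ with probability at most $CN^{-1/4}+e^{Cb^2}N^{-1/2}$. For large $b$, the exceptional probabilities add up to less than $N^{-1/6}$.
\end{proof}

\end{document}
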